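# Crowdsurf All-Reduce: Exact Sums of Long Vectors under Adversarial Churn with a Public Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

On reliable hardware, $N$ workers can sum vectors of length $s$ in $O(\log N)$ pairwise rounds while sending about $2s$ numbers each. Gossip and Moshpit All-Reduce tolerate failures, but they give up exactness and, in groups of bounded size, need order $s\log N$ traffic to mix all inputs. We show that for long vectors neither sacrifice is necessary. We consider synchronous rounds and an adaptive adversary that, in every round, replaces a small constant fraction $p$ of the workers with blank machines. Given a public random coin, our protocol takes $O(\log N)$ pairwise rounds and sends $(2+\varepsilon)s+O(N^3)$ symbols per worker. With high probability, all but $O(pN)$ workers obtain the same exact sum, which omits only $O(pN+\sqrt N\log N)$ inputs. The constants and the admissible $p$ depend on $\varepsilon$. We also prove that randomness is needed: over a finite field and for long vectors, every deterministic protocol with a fixed schedule sends $\Omega(p^2s\log N)$ symbols per worker, even if workers may output different partial sums.

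## 1 Introduction

Data-parallel training repeatedly sums long vectors held by many workers. Recursive halving and doubling does this in $2\log_2N$ pairwise rounds with less than $2s$ traffic per worker, when $N$ is a power of two [3]. The method is efficient because it keeps one copy of each partial sum. For the same reason, a single crash destroys its result.

Ryabinin et al. [1] asked for a protocol that is as cheap as all-reduce and as robust as gossip, with preemptible cloud machines in mind. Their Moshpit All-Reduce averages in changing groups of size $M$, so a failure disturbs only one group. However, each round moves whole vectors, so mixing $N$ inputs costs order $s\log_MN$ per worker. Under failures, the result is also only approximate.

We study their question under a harsher failure model. In every round, an adversary that sees the entire system erases $pN$ workers of its choice. Over $\log N$ rounds it can erase every worker many times. Two obstacles arise.

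First, losses accumulate. A protocol that loses a fraction $p$ of its data per round keeps only a fraction $N^{-\Theta(p)}$ of it. Replication inside fixed small groups does not help, because the adversary can erase whole groups.

Second, the adversary can leave an input half delivered. Workers responsible for different coordinates must then make the same decision about it, before they compress their data by summation.

In this work, we overcome both obstacles with **Crowdsurf All-Reduce**, a protocol in which no worker is trusted to keep anything for more than a constant number of rounds. Our contributions are as follows:

- We give a public-coin protocol that computes an exact common sum of almost all inputs under a small constant rate of adversarial churn. It takes $O(\log N)$ pairwise rounds. For $s\gg N^3$, its traffic is within a factor $1+\varepsilon$ of ordinary all-reduce (Theorem 3.1).
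- We deduce that SGD on homogeneous data keeps its linear speedup under this churn, provided that crashes are independent of the gradient noise (Corollary 3.2).
- We prove that deterministic protocols with a fixed schedule need $\Omega(p^2s\log N)$ traffic on long vectors over a finite field (Theorem 3.3). Thus the logarithmic overhead of gossip is unavoidable for such protocols, and a public coin removes it.

## 2 Related Work

### 2.1 Communication-efficient averaging

Ring and Butterfly All-Reduce send $2s(1-1/N)$ numbers per worker, which is optimal among protocols without coding [2]. Gossip [4] and Moshpit All-Reduce [1] converge geometrically and pay order $s$ per round. Recent fault-tolerant collectives handle a bounded number of process failures for small messages [5], or reduced bandwidth at a few nodes [6]. We know of no earlier protocol with $O(s)$ traffic and $O(\log N)$ bounded-degree rounds that survives a constant fraction of adaptive crashes per round.

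### 2.2 Computation under faults and churn

In a sparse network, some nodes can always be cut off, so guarantees are stated for almost all nodes [7]. Bounded-degree networks can tolerate a fixed set of faults of linear size [8], and Bafna and Minzer achieve this with polylogarithmic work [9]. Our faults are crashes rather than arbitrary corruptions, but they move in every round.

Augustine et al. [10] solve almost-everywhere agreement in polylogarithmic time on changing expanders. They tolerate linear churn against an oblivious adversary and churn of order $\sqrt N$ against an adaptive one. Unlike us, they assume neither a public coin nor control of the topology. Spielman [11] protects general parallel computation against random faults with polylogarithmic overhead.

### 2.3 Techniques

We use several known ideas. Backward pruning of faulty nodes is due to Leighton and Maggs [12]; see also [8]. Commuting left and right multiplications underlie the codes of [13, 14]. Trees of growing committees appear in [15]. Refreshing encoded data comes from proactive and packed secret sharing [16, 17]. Random voting thresholds are due to Rabin [18], and choosing a leader after it has spoken is standard in Byzantine agreement [19]. Our lower bound adapts the topological method for set agreement [20] to bandwidth.

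The main new ingredient is a routing scheme whose total loss does not grow with the length of the route, together with committees placed so that this loss rarely concentrates on any one of them.

## 3 Crowdsurf All-Reduce

This section is organized as follows:

- Section 3.1 defines the model;
- Section 3.2 describes the protocol;
- Section 3.3 states the guarantees and the lower bound;
- Section 3.4 discusses implementation and limitations.

### 3.1 Setting

Peer $i\in\{1,\dots,N\}$ starts with $\theta_i\in\mathbb F^s$, where $\mathbb F$ is a field. We write $\theta_S=\sum_{i\in S}\theta_i$. A *symbol* is a field element or a bit. Each synchronous round has three parts.

1. The adversary chooses at most $pN$ peers to **crash**. They lose all memory, including their inputs, and take no part in this round. Each is replaced by a blank peer that knows only its index, the round number and the protocol.
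2. Peers exchange messages in disjoint pairs.
3. A fresh **public coin**, a random string, is shown to everyone.

The adversary knows the protocol, all states and all past coins. A protocol has a *fixed schedule* if its pairs and message lengths are determined in advance. At the end, each peer either outputs a set and a vector or outputs nothing.

### 3.2 The protocol

**Nodes and steps.** We use the following standard fact. There is an absolute constant $d$ such that, for every positive multiple $K$ of 8, some group $\Gamma$ of order $n=2^K$ has a symmetric multiset $A$ of size $d$ for which the operators

$$
(P_{\rm left}f)(g)=\mathbb E_{a\in A}f(ag),\qquad (P_{\rm right}f)(g)=\mathbb E_{a\in A}f(ga)
$$

have norm at most $\lambda=1/100$ on functions of mean zero.

One may take the kernel of $SL_3(\mathbb Z/2^{K/8+1})\to SL_3(\mathbb Z/2)$. These groups are quotients of a single finite-index subgroup of $SL_3(\mathbb Z)$, which has property (T). Hence their Cayley graphs are expanders [21], and a fixed power of the lazy walk gives $A$.

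Choose $N\le n<256N$. Call the elements of $\Gamma$ *nodes*, and assign at most 256 of them to each peer. Since $\Gamma$ is a 2-group, it has subgroups $\{1\}=G_0<G_1<\dots<G_K=\Gamma$ with $|G_k|=2^k$. Fix $c_k\in G_k\setminus G_{k-1}$. Every element of $G_k$ is uniquely $c_1^{e_1}\cdots c_k^{e_k}$ with $e_i\in\{0,1\}$.

In a *step*, nodes communicate along a prescribed graph whose degree is bounded by an absolute constant. By edge coloring, a step takes $O(1)$ rounds. A node is *down* in a step if its peer crashes during it, and *up* otherwise. At most a fraction $\rho=O(p)$ of the nodes is down in any step.

**Routing.** Put $\Lambda=\lceil6\log_2d\rceil$. A *right route* is a sequence $w=(w_1,\dots,w_\tau)$ of group elements, where $\tau=2\Lambda u$ for an integer $u$. Suppose every node $g$ has a packet for $gw_1\cdots w_\tau$. For each $(a_1,\dots,a_u)\in A^u$, we send a copy whose position after step $t$ is

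$$
a_{i(t)}\cdots a_1\;g\;w_1\cdots w_t,\qquad i(t)=\big\lceil\min(t,\tau-t)/\Lambda\big\rceil. \tag{1}
$$

The copies travel by right multiplication. Meanwhile, they spread out and come back together by left multiplication. *Left routes* exchange the roles of the two sides.

**Committees.** Let $k_*\ge2$ be a constant to be chosen later. Set $k_j=\lceil K/2^{J-j}\rceil$ for $1\le j\le J$, where $J$ is the largest integer for which $k_1\ge k_*$. Put $m_j=2^{k_j}$. For large $N$ we have $J\ge2$ and

$$
k_1<2k_*,\qquad j\le k_j\le 2^{j-J+1}K,\qquad k_{j-1}<k_j\le2k_{j-1},\qquad J\le1+\log_2K .
$$

A *block* of level $j$ is a coset $gG_{k_j}$. Its *children* are the blocks of level $j-1$ inside it. A *seat* of level $j$ is a triple $(a,g,b)$, where $g\in\Gamma$ and $a,b\in A^j$ are words. We identify words with their products and place this seat at node $agb$. The *committee* of a block $B$ consists of the seats with $g\in B$. It has $\nu_j=m_jd^{2j}$ seats, and every node hosts exactly $d^{2j}$ seats of level $j$.

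**Transfers.** Let $|i-i'|\le1$ and $j=\max(i,i')\ge2$. In a *transfer* $i\to i'$, every seat $(a,g,b)$ of level $i$ sends a packet to every seat $(a',gh,b')$ of level $i'$ with $h\in G_{k_j}$. The packet takes a right route and then a left route:

$$
agb\ \xrightarrow{\ \text{right by }b^{-1}hb'\ }\ aghb'\ \xrightarrow{\ \text{left by }a'a^{-1}\ }\ a'ghb'. \tag{2}
$$

We spell out $h$ as $c_1^{e_1}\cdots c_{k_j}^{e_{k_j}}$ and pad both routes with identities to length $2\Lambda u_j$, where $u_j=\lceil3k_j/(2\Lambda)\rceil$. At each step, all routes together use at most $d+2$ different letters. Hence all packets move simultaneously along a graph of bounded degree.

A *link* is a pair of a sending and a receiving block, one of which contains the other. Its *loss* is the fraction of its packets that do not arrive. A receiving seat is *attentive* on a link if packets arrive from at least 99% of the sending committee. Seats with nothing to report still send packets, so each seat knows whether it is attentive. Transfers $j\to j$ and their links are called *internal*.

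**Shares.** Pack coordinates into an extension field if necessary, so that there are distinct scalars $\alpha_1,\dots,\alpha_{\nu_J}$. Pad the vectors so that their length is divisible by $\nu_J^2$.

For a committee of size $\nu$, a *layout* arranges the coordinates of a vector into rows $X_0,\dots,X_{\nu/2-1}$. The *share* of seat $v$ is $\sum_r\alpha_v^rX_r$. Any $\nu/2$ shares determine the vector, column by column. A share of $\theta_S$ always carries the *label* $S$.

To *reshare* to a committee of size $\nu'$, cut each row into $\nu'/2$ segments $X_{r,r'}$. From its share, seat $v$ computes and sends to seat $v'$ the packet

$$
\sum_{r,r'}\alpha_v^r\alpha_{v'}^{r'}X_{r,r'},
$$

which has length $4s/(\nu\nu')$. If $v'$ receives such packets with the same label from more than half of the senders, it interpolates $\sum_{r'}\alpha_{v'}^{r'}X_{r,r'}$ for every $r$. This is its share in the layout whose row $r'$ is $(X_{r,r'})_r$. Otherwise it holds no share. At any given time all committees use the same layout, so shares can be added.

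**Algorithm 1 (Crowdsurf All-Reduce).**

1. **Enter.** Split the peers into teams with sizes in $[m_1,2m_1)$, and assign the teams to distinct blocks of level 1. Each team divides the columns of the initial layout evenly among its members. A member collects its columns from all teammates, sums them, and sends the corresponding parts of the shares directly to the seats. It proceeds only if nothing is missing, and a seat keeps only a complete share. The label is the team. Blocks without a team use zero shares with label $\varnothing$.

2. **For $j=2,\dots,J$:**
   - **Collect.** Reshare in a transfer $j-1\to j$. Each seat now holds at most one share per child. These shares are reshared separately in every internal transfer below.
   - **Propose.** Run an internal transfer. An attentive seat *proposes* the set of children whose data arrived from at least $3/4$ of the committee. Other seats propose $\bot$.
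   - **Decide.** Update the proposals by Rule V if $j<J$, and by Rule R if $j=J$.
   - **Add.** If a seat has a proposal $Q\ne\bot$ and holds shares for all children in $Q$, it adds these shares and takes the union of their labels. All other shares are discarded.

3. **For $j=J,\dots,2$:** reshare in a transfer $j\to j-1$.

4. **Exit.** Each team member obtains its columns of the final layout directly from the seats, decodes them, and sends them to its teammates. A peer that has all columns with the same label outputs that label and the vector.

*Rule V.* Run $r_j=\min(j,J-j)$ internal transfers, called *votes*, in which packets also carry the sender's proposal. After each vote, the coin draws a uniform leader seat and a uniform threshold $\xi\in[0.6,0.8]$, independently for each block. Ignoring $\bot$, a seat adopts the first of the following that exists:

1. a proposal received from at least a fraction $\xi$ of the committee;
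2. the proposal received from the leader;
3. any received proposal.

If none exists, it adopts $\bot$.

*Rule R.* For each child, a node starts with the bit 1 if that child is in the proposal of a seat it hosts, and with 0 otherwise. Run $c+1$ internal transfers, where $c$ is the confidence parameter of Theorem 3.1. In every step of these transfers, each node $x$ also receives the bits of the nodes $ax$, $a\in A$. Missing bits count as 0. The coin then draws $\xi\in\{1/3,2/3\}$ uniformly, and $x$ sets its bit to 1 exactly when the fraction of ones is at least $\xi$.

In one further internal transfer, seats attach the bits of their hosts. An attentive seat proposes the children whose bit is 1 in most of its packets. Other seats propose $\bot$.

### 3.3 Analysis

#### 3.3.1 Exact summation

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$ and integer $c\ge1$ there is a constant $C$ such that the following holds. For every field $\mathbb F$, $N\ge2$ and $s\ge1$, there is a public-coin protocol with a fixed schedule in the model of Section 3.1 with these properties.*

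1. *It takes at most $C\log N$ rounds. Each peer sends at most $(2+\varepsilon)s+CN^3$ symbols, and the same bound holds for the symbols it receives.*
2. *Every output has the form $(S,\theta_S)$. If nobody crashes, every peer outputs the sum of all inputs.*
3. *For every $p\le1/C$ and every adversary, with probability at least $1-N^{-c}$, at least $(1-Cp)N$ peers produce an output, all outputs are equal, and their set satisfies*
$$
|S|\ge N-C\big(pN+\sqrt N\log N\big).
$$

*Proof (sketch, complete in Appendices A and B).* Left and right multiplications commute. In a frame that moves with the route, the paths (1) are therefore walks on a fixed expander. Pruning shows that only a fraction $O(p)$ of the packets is lost, however long the route is.

In (2), the word $a$ spreads the losses of the first route over many blocks, and $b'$ does the same for the second. Thus only a fraction $O(p2^{-j})$ of the links at level $j$ suffers a large loss, and these fractions are summable. Voting resolves the half-delivered inputs.

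At level $j$, summation has shrunk the data by a factor $m_{j-1}$, whereas routing makes only $O(\sqrt{m_{j-1}})$ copies. Hence almost all traffic occurs inside the teams. ∎

The number of rounds is optimal up to a constant, since a sum of $N/2$ inputs needs $\log_2(N/2)$ pairwise rounds. The terms $O(pN)$ are also necessary, because the adversary can erase $pN$ inputs in the first round and $pN$ peers in the last.

#### 3.3.2 Stochastic optimization

Take $\mathbb F=\mathbb R$ with exact arithmetic, and let all peers start with a model $\theta^0$. In iteration $k$, each peer that holds $\theta^k$ computes a stochastic gradient $g_i^k$ and submits $(\theta^k-\gamma g_i^k,\,1)$. The other peers submit zero. Peers that obtain the sum divide it by its last coordinate to get $\theta^{k+1}$. The model survives inside the protocol, so no reliable checkpoint is needed.

**Corollary 3.2.** *Let $f$ be $L$-smooth with $f(\theta^0)-\inf f\le\Delta$. Let the $g_i^k$ be conditionally independent unbiased estimates of $\nabla f(\theta^k)$ with variance at most $\sigma^2$, and let their sampling be independent of all crashes and coins. Suppose $p\le1/(8C)$, $\gamma\le1/L$, and $N$ is sufficiently large. Then, with probability at least $1-RN^{-c}$ over crashes and coins, the first $R$ iterations coincide with centralized minibatch SGD with batch sizes at least $N/2$, and*

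$$
\frac1R\sum_{k<R}\mathbb E\|\nabla f(\theta^k)\|^2\le\frac{2\Delta}{\gamma R}+\frac{2L\gamma\sigma^2}{N},
$$

*where the expectation is over the gradient samples.*

The proof is in Appendix C. The analysis in [1] assumes that some peers never leave and that departures barely move the average. Here, every peer may be replaced during every iteration.

#### 3.3.3 Deterministic protocols

Deterministic agreement is known to be impossible in related models of churn [10]. One might hope to keep the low traffic by letting different peers output different sums. The next theorem rules this out.

**Theorem 3.3.** *Let $|\mathbb F|=q<\infty$ and $4/N\le p\le1$. Consider a deterministic $T$-round protocol with a fixed schedule and arbitrary, possibly nonlinear, messages. Suppose that for every input and every admissible crash pattern some peer produces an output, and every output has the form $(S,\theta_S)$ with $|S|\ge N/2$. The set $S$ may depend on the peer and on the data. Then $T\ge\log_2(N/2)$, and the schedule contains on average at least*

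$$
\Big\lfloor\frac{p(T-1)}5\Big\rfloor\Big(\frac p4\,s\log_2q-2N\Big)
$$

*bits per peer.*

For fixed $p$, large $N$ and $s\ge16N/p$, this is $\Omega(p^2s\log N)$ field elements. The proof in Appendix D shows that the adversary can keep order $pN$ linearly independent sums possible at all times. The protocol must keep moving all of them, so its data never shrinks.

### 3.4 Implementation details

Fixed-point vectors can be summed without rounding in a prime field larger than the range of the sum. If crashes do not depend on the protocol's randomness, the public coin can be a random string distributed with the program. The model assumes that a replacement can be reached under its predecessor's index; we do not account for the cost of maintaining this directory.

The result is asymptotic. Our constants are very large, the admissible $p$ is correspondingly small, and the additive term matters unless $s\gg N^3$. We report no experiments and do not claim a practical speedup.

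## 4 Conclusion and future work

For long vectors, a public coin lets all-reduce withstand a small constant rate of adaptive churn with almost no extra bandwidth and a constant factor more rounds. Deterministic protocols with a fixed schedule must pay a logarithmic factor in bandwidth. Open directions include the power of private coins, Byzantine peers, shorter vectors, and constructions with practical constants.

# Supplementary Material

## A Proofs of Routing Properties

**Notation.** Let $\mu$ be the uniform measure on $\Gamma$. Put $\delta=8\Lambda\rho=O(p)$, and assume $p$ is small enough that $\delta\le10^{-5}$. For $f:\Gamma\to[0,1]$ and either operator $P\in\{P_{\rm left},P_{\rm right}\}$,

$$
\operatorname{Var}(P^if)\le\lambda^{2i}\min(\mathbb Ef,\,1/4). \tag{3}
$$

Packets are formed from the state at the start of a transfer. A packet *arrives* if it is in its recipient's memory at the end. Both lemmas below hold for every crash pattern, so adaptivity plays no role in them.

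**Lemma A.1.** *For each right or left route $w$, there is a set $F_w\subseteq\Gamma$ with $\mu(F_w)\le\delta$ such that every packet sent along $w$ from a node outside $F_w$ arrives. The set depends only on $w$ and the crash pattern.*

*Proof.* By symmetry, consider a right route. For $0\le t\le\tau$, let $D_t$ be the set of nodes that are down in step $t$ or step $t+1$ of the route. Define

$$
E_i=\bigcup_{t:\,i(t)=i}D_t\,(w_1\cdots w_t)^{-1},\qquad 0\le i\le u.
$$

Each union has at most $2\Lambda$ terms, so $\mu(E_i)\le4\Lambda\rho=\delta/2$. By (1), the copy indexed by $(a_1,\dots,a_u)$ arrives if $a_i\cdots a_1g\notin E_i$ for all $0\le i\le u$.

Define backwards $Y_u=E_u$ and

$$
Y_i=E_i\cup\{x:\ ax\in Y_{i+1}\text{ for all }a\in A\}.
$$

Suppose $\mu(Y_{i+1})\le\delta$. On the second set in this union, $P_{\rm left}\mathbf 1_{Y_{i+1}}$ equals 1. By (3) and Chebyshev's inequality, that set has measure at most $\lambda^2\delta/(1-\delta)^2\le\delta/2$. Hence $\mu(Y_i)\le\delta$ for all $i$.

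If $g\notin Y_0$, we can choose $a_1,a_2,\dots$ successively so that $a_i\cdots a_1g\notin Y_i$. The corresponding copy arrives. Take $F_w=Y_0$. ∎

Call a link *clean* if its loss is at most $10^{-4}$. By Markov's inequality, on a link with loss $\psi$, at most a fraction $100\psi$ of the receiving seats is not attentive. On a clean link, at least 99% are attentive.

**Lemma A.2.** *In a transfer $i\to i'$ with $j=\max(i,i')$, the average loss of the links is at most $2\delta$, and the fraction of links that are not clean is $O(p2^{-j})$. The single link of a transfer $J\to J$ is always clean.*

*Proof.* Let $F_{b,h,b'}$ and $F'_{a,a'}$ be the sets given by Lemma A.1 for the two routes in (2). For uniformly random words, define

$$
f_h(x)=\Pr_{b,b'}[xb\in F_{b,h,b'}],\qquad f'(x)=\Pr_{a,a'}[ax\in F'_{a,a'}].
$$

Both functions take values in $[0,1]$ and have mean at most $\delta$.

A packet can be lost only if $agb\in F_{b,h,b'}$ or $aghb'\in F'_{a,a'}$. For fixed $g$ and $h$, the fraction of lost packets is therefore at most

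$$
\phi_h(g)=(P_{\rm left}^{\,i}f_h)(g)+(P_{\rm right}^{\,i'}f')(gh).
$$

By (3), $\phi_h$ has mean at most $2\delta$ and standard deviation at most $2\lambda^{j-1}\sqrt\delta$.

Links correspond bijectively to blocks of level $\min(i,i')$. If $i\le i'$, the loss of a link is at most the average of $\mathbb E_h\phi_h(g)$ over its sending block. If $i>i'$, it is at most the average of $\mathbb E_h\phi_h(gh^{-1})$ over its receiving block. Translation and averaging preserve both bounds on $\phi_h$. This proves the claim about the average loss, and with it the last claim.

Since $2\delta\le10^{-4}/2$, Chebyshev's inequality bounds the fraction of unclean links by $16\cdot10^8\lambda^{2(j-1)}\delta=O(p2^{-j})$. ∎

## B Proof of Theorem 3.1

We may assume that $N$ exceeds a constant depending on $\varepsilon$ and $c$. For smaller $N$, taking $C>N$ excludes crashes, and Butterfly All-Reduce, run one pair at a time, suffices.

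### B.1 Invariants

A peer is *under* a block if its team is assigned to a level-1 block inside it. At most $2m_j$ peers are under a block of level $j$.

During Steps 1 and 2, labels belonging to a block contain only peers under it. So labels of different children are disjoint. Resharing and addition are exact, and crashes only delete information. Hence every share labelled $S$ is a correct share of $\theta_S$, and every output is correct. If nobody crashes, every proposal contains all children throughout. This proves part 2.

Before Collect, each seat has at most one label. Resharing requires a strict majority, so at most one label of each child enters the parent's committee. We may therefore speak of *the* share of a child.

Call a block *healthy* if, after its Add step (or Enter, at level 1), at least 90% of its seats hold shares with a common label. Call a child *ready* if it is healthy and its link in Collect is clean. Call it *available* if at least $3/4$ of the parent's seats hold its share after Collect. A set of children is *valid* if it contains all ready children and only available ones.

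**Lemma B.1.** *Every proposal other than $\bot$ formed in Propose is valid. Suppose that all internal links of a block are clean and that at least 95% of its seats hold the same valid proposal after Decide. Then the block is healthy, and its label contains the labels of all ready children.*

*Proof.* In Collect, a seat that is attentive on the link of a ready child receives that child's label from at least 89% of the senders. Thus at least 99% of the parent's seats obtain its share. In Propose, every attentive seat receives this child's data from at least 98% of the committee and includes it. Conversely, a child can be included only if at least $3/4$ of the seats held its share. This proves validity.

If at least $3/4$ of the seats hold a child's share before an internal transfer, every attentive seat holds it afterwards. On a clean link these are at least 99% of the seats. By induction, every attentive seat of the last transfer holds the shares of all available children. So at least 94% of the seats complete Add with the common proposal. ∎

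### B.2 Rule V

Rule V only copies proposals, so all proposals other than $\bot$ remain valid. Call a block *settled* if at least 95% of its seats hold the same such proposal.

**Lemma B.2.** *Consider a vote in a block whose internal links have all been clean, including the present one. Let $\psi$ and $\psi^-$ be the losses of its present and previous internal links. If the block was settled, it stays settled. In any case, conditionally on everything before the coin, the probability that it is unsettled afterwards is at most $100\psi^-+120\psi<1/4$.*

*Proof.* If the block was settled, attentive seats receive the common proposal from at least 94% of the committee and adopt it.

By induction, after each internal transfer every attentive seat has a proposal other than $\bot$. So at most a fraction $100\psi^-$ of the senders holds $\bot$. Let $z$ be the largest fraction of senders that hold one proposal other than $\bot$.

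If $\xi>z$, no seat uses the first option. The block then settles unless the leader holds $\bot$ or more than 5% of the leader's packets were lost. These events have probabilities at most $100\psi^-$ and $20\psi$.

If $\xi\le z$, the most common proposal is the only one that can reach the threshold. A seat that missed a fraction $\ell$ of its packets fails to adopt it only if $\xi\in(z-\ell,z]$. This event has probability at most $5\ell$. The expected fraction of seats for which it occurs is at most $5\psi$. By Markov's inequality, this fraction exceeds 5% with probability at most $100\psi$.

Adding the three probabilities proves the lemma. ∎

Fix a level $2\le j<J$. Let $U_v$ count the blocks that are unsettled after vote $v$ although all their internal links so far were clean. Given everything before that vote's coin, $U_v$ is a sum of independent indicators. By Lemmas A.2 and B.2, its conditional mean is at most $440\delta n/m_j$ for $v=1$, and at most $U_{v-1}/4$ for $v>1$.

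A sum $U$ of independent indicators satisfies $\mathbb Ee^U\le e^{2\mathbb EU}$, and hence $\Pr[U\ge2\mathbb EU+t]\le e^{-t}$. Take $t=(c+2)\ln n$. There are at most $J^2\le n$ votes in total. So, with probability at least $1-n^{-c-1}$, at every level we have $U_1\le880\delta n/m_j+t$ and $U_v\le U_{v-1}/2+t$ for all $v>1$. Consequently,

$$
U_{r_j}\le O\big(p2^{-r_j}\big)\frac n{m_j}+2t. \tag{4}
$$

### B.3 Rule R

**Lemma B.3.** *With probability at least $1-n^{-c-1}$, all attentive seats finish Rule R with the same valid proposal.*

*Proof.* Fix a child and a step. Let $X$ be the set of nodes whose bit is 1 before the step, and let $X'$ consist of those that are up during it. An up node $x$ sees a fraction of ones between $P_{\rm left}\mathbf 1_{X'}(x)$ and $P_{\rm left}\mathbf 1_X(x)$.

By (3), each of these functions differs from its mean by more than $0.1$ on a set of measure at most $25\lambda^2=0.0025$. Also $\rho\le0.005$. Hence at least 99% of the nodes see a fraction within $0.11$ of $\mu(X)$.

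At least one of the two thresholds is at distance $1/6$ or more from $\mu(X)$. If it is drawn, at least 99% of the nodes take the same bit. Once 99% agree, both thresholds preserve this agreement and its value.

The $c+1$ transfers last at least $3(c+1)K$ steps, and there are at most $n$ children. So all children reach agreement except with probability $n\cdot2^{-3(c+1)K}\le n^{-c-1}$.

Every node hosts equally many seats, and the link in Propose is clean. Thus at least 99% of the nodes host an attentive seat, and a ready child starts in agreement on 1. A child that is not available has bit 0 everywhere at all times. The set of children with agreed value 1 is therefore valid. In the last transfer, every attentive seat receives each agreed value from at least 98% of the committee, so it proposes this set. ∎

### B.4 Counting lost inputs and outputs

Assume (4) and the conclusion of Lemma B.3. Together they hold with probability at least $1-2n^{-c-1}\ge1-N^{-c}$.

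By Lemmas A.2 and B.1, the root block $\Gamma$ is healthy. Its inattentive seats propose $\bot$, so exactly one label $S$ survives the last Add. All outputs are therefore equal.

Enter and Exit use graphs whose degree is bounded in terms of $k_*$, so they take $O(1)$ rounds. Each peer is involved with $O(1)$ teams, as a member or as a host of seats. Hence crashes during these two phases affect teams containing $O(pN)$ peers in total.

By Lemma B.1, an unaffected team is contained in $S$ unless its path to the root meets an unclean link or an unsettled block. Level $j<J$ has at most $j+2$ transfers in Step 2, and internal links at level $J$ are clean. Lemma A.2 and (4) now give

$$
N-|S|\le O(pN)+2n\sum_{j=2}^J(j+2)\,O(p2^{-j})+\sum_{j=2}^{J-1}\Big(O(p2^{-r_j})\,n+4tm_j\Big).
$$

We have $\sum_j2^{-r_j}\le2$ and $\sum_{j<J}m_j\le2m_{J-1}\le2\sqrt{2n}$. So $N-|S|=O(pN+\sqrt N\log N)$.

In Step 3, if 90% of a parent's seats hold a share and the link to a child is clean, then 99% of the child's seats obtain one. By Lemma A.2, the fraction of level-1 blocks below an unclean link is $\sum_jO(p2^{-j})=O(p)$. Every other team completes Exit unless a crash affects it. This proves part 3.

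### B.5 Rounds and traffic

A transfer with upper level $j$ takes $O(k_j)$ rounds. There are at most $J-j+3$ such transfers for $j<J$, and $c+5$ for $j=J$. Since $k_j\le2^{j-J+1}K$, the total is $O(K)=O(\log N)$.

We fix all message lengths by filling the places of missing data with marked dummies. The schedule is then fixed, and the identity of each packet copy is determined by its position in a message.

Within its team, a peer sends at most $s+O(1)$ symbols in Enter and at most $s+O(1)$ in Exit, apart from labels. The exchanges between teams and seats cost $O(s/m_1)$ per peer with an absolute constant, plus $O(1)$ for rounding.

Resharing one vector over one link takes $4s$ symbols. A transfer with upper level $j$ performs $n/m_{j-1}$ such resharings, so every node originates $4s/m_{j-1}$ symbols. For a fixed route and fixed $a_1,\dots,a_u$, the position (1) is a bijective function of $g$. The load therefore stays uniform over the nodes at every step. The number of copies is

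$$
d^{u_j}\le d\cdot d^{3k_{j-1}/\Lambda}\le d\sqrt{m_{j-1}}.
$$

There are at most $j+c+3$ transfers with upper level $j$. So all transfers together cost each peer

$$
O\Big(s\sum_{j=2}^J(j+c+3)\,k_j\,2^{-k_{j-1}/2}\Big)=O\Big(cs\sum_{k\ge k_*}k^22^{-k/2}\Big),
$$

with absolute implied constants. Choose $k_*$ so that this term and the term $O(s/m_1)$ total at most $\varepsilon s$.

It remains to count headers and padding. Labels of different children lie in known disjoint sets, so a packet's labels, proposal and flags take $O(N)$ bits. Since $d^J=(\log N)^{O(1)}$, a node originates $N(\log N)^{O(1)}$ packets in total. Each has $O(N^{1/4})$ copies that travel for $O(\log N)$ steps. Headers thus cost $N^{9/4}(\log N)^{O(1)}$ bits per peer, which dominates the bits of Rule R.

An extension field of degree $O(\log N)$ suffices, so padding increases $s$ by $N^2(\log N)^{O(1)}$. Both overheads are $O(N^3)$. The same counts apply to received symbols. This proves part 1 and the theorem. ∎

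## C Proof of Corollary 3.2

No decision in Algorithm 1 depends on the values of the vectors. Hence the labels and the sets of peers with outputs are functions of the crashes and coins alone.

With probability at least $1-RN^{-c}$, part 3 of Theorem 3.1 holds in all $R$ calls. On this event, the number of peers that hold $\theta^k$ and belong to the next label is at least $N-2CpN-C\sqrt N\log N\ge N/2$. The next iterate is $\theta^k$ minus $\gamma$ times the mean of their gradients.

Condition on the crashes and coins. The batches become deterministic, and each mean gradient is unbiased with variance at most $2\sigma^2/N$. As in [22], smoothness and $\gamma\le1/L$ give

$$
\mathbb Ef(\theta^{k+1})\le\mathbb Ef(\theta^k)-\frac\gamma2\,\mathbb E\|\nabla f(\theta^k)\|^2+\frac{L\gamma^2\sigma^2}N .
$$

Summing over $k<R$ proves the claim. ∎

## D Proof of Theorem 3.3

We use **Lebesgue's covering theorem** [23]: if finitely many relatively open sets cover $[0,1]^k$ and none meets two opposite facets, then some point belongs to at least $k+1$ of them.

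If a peer's final state does not depend on $\theta_i$ under a given crash pattern, its output set cannot contain $i$. Otherwise, changing $\theta_i$ would make the output wrong. A final state depends on at most $2^T$ inputs, so $T\ge\log_2(N/2)$.

Put $k=\lfloor pN/4\rfloor\ge pN/8$ and $w=\lceil N/(2k)\rceil\le5/p$. Fix a window of $w$ consecutive rounds ending in a round $t_1\le T-1$. Let $b$ be the total number of bits scheduled in the window. We will prove

$$
b\ge(k+1)s\log_2q-N(w+k+1). \tag{5}
$$

There are at least $\lfloor p(T-1)/5\rfloor$ disjoint windows. Since $k+1\ge pN/4$ and $w+k+1\le2N$, summing (5) over them and dividing by $N$ gives the theorem.

**Step 1: a cube of executions.** Fix the input $\theta=(\theta_1,\dots,\theta_N)$. We assign to each $x\in[0,1]^k$ a crash pattern for rounds $1,\dots,t_1$.

First, independently of $x$, crash at most $2k$ peers in each round of the window so that every peer crashes at least once. The remaining crashes depend on $x$ and number at most $2k$ per round. The total is at most $4k\le pN$.

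A finite set of cut points in $[0,1]$, including 0 and 1, defines a *grid*. Its *cells* are products of cut points and open intervals between consecutive cut points. Call a peer *unstable at $x$* if its state, as a function of the parameter, is not constant in any neighborhood of $x$. We maintain two properties after every round:

- all states and crash sets so far are constant on the cells of some grid;
- at each $x$, at most $2k$ peers are unstable.

Initially nobody is unstable. In each round, we crash peer $i$ on a relatively open set $O_i$ that contains the set $A_i$ where $i$ is unstable. We require that every point lie in at most $2k$ of the sets $O_i$ and on at most $k$ of their relative boundaries.

For round 1, choose open intervals $I_1,\dots,I_N$ with disjoint closures in $(0,1)$, and let

$$
O_i=\{x:\ x_j\in I_i\text{ for some }j\}.
$$

Each coordinate accounts for at most one set and at most one boundary, so the requirements hold.

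In later rounds, each $A_i$ is a closed union of cells. Let $O_i$ be its open $\ell_\infty$-neighborhood of radius $\eta_i$. By compactness, for small radii no point lies in more than $2k$ of these neighborhoods. Choose the radii distinct and smaller than half of the least gap between cut points. The boundary of $O_i$ lies in hyperplanes $x_j=y\pm\eta_i$, where $y$ is a cut point. These hyperplanes are different for different $i$. So each coordinate again accounts for at most one boundary.

Away from the boundary of $O_i$, peer $i$ either crashes throughout a neighborhood or enters the round in a locally constant state. After the round, it can therefore be unstable only on the boundary of its own set or of its partner's set. At most $2k$ peers are unstable at any point. Refining the grid completes the induction.

**Step 2: labelling the cells.** Take the grid obtained after round $t_1$, and add the midpoint $z_i$ of each $I_i$ as a cut point. Write $e'\le e$ if the cell $e'$ lies in the closure of the cell $e$. The set $Z(e)$ of unstable peers is constant on each cell.

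Continue the execution of $e$ by crashing $Z(e)$ in round $t_1+1$ and nobody afterwards. Let $S(e)$ be the set output by the lowest-numbered peer that has an output. It is nonempty.

If $e'\le e$, the peers outside $Z(e')$ have the same states on $e'$ and $e$. Consequently:

> $(*)$ The global state at $e$ after round $t_1$, together with $Z(e')$, determines $S(e')$ and $\theta_{S(e')}$.

Put $W(e)=\bigcup_{e'\le e}S(e')$, and give $e$ the *color* $\min W(e)$.

Suppose $e$ lies in a hyperplane $x_j=z_i$. Then so do all its faces, and peer $i$ crashes in round 1 in each of their executions. Under these crash patterns no state depends on $\theta_i$. Hence $e$ does not have color $i$.

**Step 3: many independent sums.** Take the barycentric subdivision of the grid. Its vertices correspond to cells, and its simplices to chains of cells. Let $V_i$ be the union of the open stars of the vertices of color $i$. These sets cover the cube.

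A point in the open star of the vertex $e$ lies in a cell that has $e$ as a face. By Step 2, $V_i$ therefore avoids all $k$ hyperplanes $x_j=z_i$. These hyperplanes split $V_i$ into finitely many disjoint open pieces, none of which meets two opposite facets.

By Lebesgue's theorem, some point lies in $k+1$ pieces, necessarily of different colors. Thus there is a chain $e_0<\dots<e_k$ with distinct colors, and so

$$
\varnothing\ne W(e_0)\subsetneq W(e_1)\subsetneq\dots\subsetneq W(e_k).
$$

Take $e_0'=e_0$. For $r\ge1$, choose $e_r'\le e_r$ such that $S(e_r')\not\subseteq W(e_{r-1})$. Each set $S(e_r')$ contains an element outside all the earlier ones. Their $k+1$ indicator vectors are therefore linearly independent over $\mathbb F$.

**Step 4: counting.** To each input $\theta$, associate a record consisting of:

- the crash sets and messages of the window in the execution of $e_k$;
- the sets $Z(e_0'),\dots,Z(e_k')$.

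There are at most $2^{\,b+N(w+k+1)}$ possible records.

Every peer is erased during the window, so the record determines the global state after round $t_1$. By $(*)$, it determines $k+1$ sets with linearly independent indicators, together with their sums. Hence at most $q^{(N-k-1)s}$ inputs have the same record. There are $q^{Ns}$ inputs in total, so

$$
2^{\,b+N(w+k+1)}\ge q^{(k+1)s}.
$$

This is (5). ∎
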